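# A self-scaling penalty method for rank constrained matrix optimization and its sharp thresholds under restricted strong convexity

Claude

*Autonomous unpublished manuscript*

We minimize a continuously differentiable function $f$ over the matrices of rank at most $r$. We assume that $f$ is $\alpha$-strongly convex along directions of rank at most $d+r$ and $\beta$-smooth along directions of rank at most two. For a minimizer $X^*$, let $\nu=\|\nabla f(X^*)\|/\sigma_r(X^*)$. First, we study a penalized factorization with $d\ge r$ columns and a penalty parameter that depends only on $\alpha$. If $r\beta+d\nu<(r+d)\alpha$, every second-order point yields $X^*$. If $(r+d)\alpha\ge 2r\beta$, then for any $\nu$ every second-order point yields a matrix of rank at most $d$ with value at most $f(X^*)$. Second, when these inequalities are strict, a column replacement method attains both conclusions at a linear rate. Third, both thresholds are sharp for large $r$: beyond them, every algorithm that learns $f$ from its values and derivatives needs exponentially many queries. Finally, we apply the results to weighted approximation and matrix recovery.

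**Keywords:** low rank, exact penalty, matrix factorization, global optimality, oracle complexity.

## 1. Introduction

Covariance estimation, imaging and sensor localization often call for a matrix whose rank does not exceed a prescribed number. We consider the problem

$$\min_{X\in\Omega} f(X),\qquad \Omega=\{X\in\mathbb R^{m\times n}:\operatorname{rank}X\le r\},\tag{1}$$

where $f$ is continuously differentiable. Following Gao and Sun (2010) and Liu *et al.* (2020), Zhang *et al.* (2025) replace the constraint by the penalty

$$\mu\sum_{i=r+1}^{d}g(\sigma_i(X)).\tag{2}$$

They write $X=UV^{\mathrm T}$ with $d$ columns to avoid singular value decompositions (SVDs) of large matrices, and show that global minimizers are preserved. They also impose the normalization $X^{\mathrm T}X\preceq I$, which we omit. Their algorithm is guaranteed at best to reach a critical point, and they leave the choice of parameters open.

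The choice $d=r$ already gives an exact factorized form of (1). The question behind this approach is therefore what the $d-r$ extra columns achieve. When do they allow a local method to solve (1), and could another method do better? We answer both questions under the following assumption.

**Assumption 1.** Let $1\le r\le d\le\min\{m,n\}$ and $0<\alpha\le\beta$. For all $X$,

$$f(X+H)\ge f(X)+\langle\nabla f(X),H\rangle+\tfrac\alpha2\|H\|_{\mathrm F}^2\quad\text{if }\operatorname{rank}H\le d+r,\tag{3a}$$

$$f(X+H)\le f(X)+\langle\nabla f(X),H\rangle+\tfrac\beta2\|H\|_{\mathrm F}^2\quad\text{if }\operatorname{rank}H\le 2.\tag{3b}$$

The function need not be convex, and Sections 2–4 use (3) only when $X$ and $X+H$ have rank at most $d$. By (3a), problem (1) has a minimizer $X^*$. With $\|\cdot\|$ the spectral norm, we write

$$f^*=f(X^*),\qquad \nu=\frac{\|\nabla f(X^*)\|}{\sigma_r(X^*)},\qquad \kappa=\frac\beta\alpha,\qquad \kappa_\nu=\frac{\beta-\nu}{\alpha-\nu}\quad(\nu<\alpha).\tag{4}$$

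If $\operatorname{rank}X^*<r$, the gradient vanishes and we set $\nu=0$. The inequality $\nu<\alpha$ is the usual certificate of global optimality.

For $d=r$, Ha *et al.* (2020) exclude spurious second-order points when $\nu<2\alpha-\beta$, which requires $\kappa<2$. Larger condition numbers can be handled with more than $r(\kappa-1)^2/4$ columns, and this is sharp for the standard factorizations (Zhang, 2022; Ouyang *et al.*, 2025; see also McRae and Zhang, 2026). These results concern a low-rank solution of a problem without a rank constraint, possibly with a nuclear norm term. They do not yield $X^*$ when $\nu>0$.

Other authors relax the rank and ask only for the value $f^*$, up to a given accuracy. Hard thresholding achieves this with rank $O(\kappa^2r)$ (Jain *et al.*, 2014), and other thresholding operators do not improve the order (Liu and Barber, 2020). Greedy and adaptively regularized methods depend linearly on $\kappa$, but their rank bounds grow with the accuracy (Shalev-Shwartz *et al.*, 2011; Axiotis and Sviridenko, 2021; 2022). The works cited so far use differing variants of (3).

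We use a penalty that determines its own scale. For $x\in\mathbb R_+^d$ with descending rearrangement $x^\downarrow$, let

$$\tau=\min_{0\le p<r}\frac1{r-p}\sum_{j>p}x_j^\downarrow,\qquad w_j=(\tau-x_j)_+,\qquad q(x)=\frac12\sum_{j=1}^d x_jw_j.\tag{5}$$

Put $Q(X)=q(\sigma_1(X),\dots,\sigma_d(X))$. Like (2), this charges only small singular values, but the level $\tau$ is computed from $X$. The penalty model is

$$\min_{\operatorname{rank}X\le d}\ \Phi_\mu(X)=f(X)+\mu Q(X).\tag{6}$$

For a positive semidefinite $d\times d$ matrix $S$, let $q(S)$ be the value of $q$ at its eigenvalues. The factorization model, in $U\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{n\times d}$, is

$$\min_{U,V}\ F_\mu(U,V)=f(UV^{\mathrm T})+\mu\, q\!\left(\frac{U^{\mathrm T}U+V^{\mathrm T}V}{2}\right)+\frac\mu8\|U^{\mathrm T}U-V^{\mathrm T}V\|_{\mathrm F}^2.\tag{7}$$

Only a $d\times d$ matrix has to be diagonalized.

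The function $Q$ is not new. It is the quadratic envelope of the rank constraint (Larsson and Olsson, 2016; Andersson *et al.*, 2017; Grussler *et al.*, 2018), closely related to the $k$-support norm (Argyriou *et al.*, 2012). It gives a convex relaxation when $f$ is strongly convex in *all* directions. Carlsson *et al.* (2022) analyze its low-rank stationary points under restricted isometry, and Valtonen Örnhag *et al.* (2021) give a bilinear form of it. The last term of (7) is the balancing term of Tu *et al.* (2016). What we add is a guarantee at all second-order points with an explicit number of columns, together with a matching lower bound.

Our contributions are the following.

(i) For $\mu=\alpha$, every second-order point of (7) yields $X^*$ if

$$r\beta+d\nu<(r+d)\alpha,\tag{8}$$

that is, if $\nu<\alpha$ and $d+r>\kappa_\nu r$. For $\mu=\alpha/2$ and any $\nu$, every second-order point satisfies $f(UV^{\mathrm T})\le f^*$ if $d\ge(2\kappa-1)r$ (Theorem 2).

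(ii) Under the strict forms of these conditions, a method that replaces one column at a time reaches the same conclusions linearly from any starting point (Theorem 3).

(iii) For large $r$, neither condition can be improved by an algorithm that makes subexponentially many queries to $f$ and its derivatives. If (3b) is assumed up to rank $d+r$, the first bound on $d+r$ remains optimal within a factor of 7, for every $r$ (Theorem 4).

Section 2 analyzes the models, and Section 3 presents the algorithm. Section 4 contains two applications, Section 5 the lower bounds, and Section 6 concluding remarks. The classical results that we use are stated in the Appendix.

## 2. Proposed penalty model

We first show that (6) and (7) are exact reformulations in terms of global minimizers. We then pass to second-order points.

### 2.1. The penalty function and equivalence between (1), (6) and (7).

**Lemma 1.** *Let $x\in\mathbb R_+^d$ be in descending order.*

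*(i) $\sum_j\min\{x_j,\tau\}=r\tau$, $\;x_r\le\tau$ and $x_d\le r\tau/d$.*

*(ii) $2q(x)+\|x\|_2^2=\sum_j x_j\max\{x_j,\tau\}=\sum_{j\le r}\max\{x_j,\tau\}^2$.*

*(iii) On the positive semidefinite cone, $q$ is continuously differentiable with $\nabla q(S)=(\tau I-S)_+$. On $\mathbb R_+^d$, it has partial derivatives $w_j$ and is concave in each coordinate.*

*(iv) If $X$ is a sum of $d$ matrices of rank at most one with norms $\lambda_1,\dots,\lambda_d$, then $Q(X)\le q(\lambda)$.*

*Proof.* For $t\ge0$, put

$$h(t)=\sum_j\min\{x_j,t\}-rt=\min_{0\le p\le d}\Big\{(p-r)t+\sum_{j>p}x_j\Big\}.$$

The terms with $p\ge r$ are nonnegative. Hence $h\ge0$ on $[0,\tau]$, $h(\tau)=0$, and $h<0$ beyond $\tau$. For $p<r$, the sum $\sum_{j>p}x_j$ is at least $(r-p)x_r$, and also at least $(d-p)x_d\ge(r-p)dx_d/r$. This proves (i).

The first equality in (ii) follows from (5). If exactly $p$ entries exceed $\tau$, then (i) gives $p<r$ and $\sum_{j>p}x_j=(r-p)\tau$. This yields the second equality.

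For $S$ with eigenvalues $x$, let

$$\ell(S,t)=\tfrac12(d-r)t^2-\tfrac12\|(tI-S)_+\|_{\mathrm F}^2.$$

Then $\partial_t\ell=h(t)$ and $\sum_jw_j=(d-r)\tau$, so

$$q(S)=\ell(S,\tau)=\max_{t\ge0}\ell(S,t).\tag{9}$$

If $S'$ has level $\tau'$, then $q(S')-q(S)$ lies between the values of $\ell(S',t)-\ell(S,t)$ at $t=\tau$ and at $t=\tau'$. Both the level and $\nabla_S\ell=(tI-S)_+$ are continuous, which proves the gradient formula. Increasing $x_j$ by $s$ increases $\tau$ by at most $s$. Thus $w_j$ is nonincreasing in $x_j$, and (iii) follows.

Finally, $\ell(S,t)=\sum_jg_t(x_j)-rt^2/2$, where $g_t(s)=(t^2-(t-s)_+^2)/2$ is nonnegative and concave with $g_t(0)=0$. Applying Rotfel'd's inequality for each $t$ and using (9) gives (iv). ■

For $\operatorname{rank}X\le d$, we measure the distance from $X$ to $Z\in\Omega$ by

$$D(X,Z)=Q(X)+\tfrac12\|X-Z\|_{\mathrm F}^2.$$

The next lemma interprets $D$ through the unbiased rounding of least variance (cf. Benzing *et al.*, 2019).

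**Lemma 2.** *Let $\operatorname{rank}X\le d$. There is a random matrix $\hat X\in\Omega$ such that $\mathbb E\hat X=X$ and $\frac12\mathbb E\|\hat X-Z\|_{\mathrm F}^2=D(X,Z)$ for all $Z\in\Omega$. Moreover, $Q(X)=0$ if and only if $X\in\Omega$, and*

$$\langle\nabla f(X^*),X^*-X\rangle\le\nu D(X,X^*).\tag{10}$$

*Proof.* If $X\in\Omega$, then $\tau=\sigma_r$ and $Q(X)=0$, and we take $\hat X=X$. Otherwise $\tau>0$. Let $X=\sum_j\sigma_ju_jv_j^{\mathrm T}$ be an SVD. The numbers $\min\{1,\sigma_j/\tau\}$ sum to $r$, so they are the inclusion probabilities of a random set $J$ of $r$ indices. The matrix

$$\hat X=\sum_{j\in J}\max\{\sigma_j,\tau\}u_jv_j^{\mathrm T}$$

has mean $X$. By Lemma 1(ii), $\mathbb E\|\hat X-X\|_{\mathrm F}^2=2Q(X)$. This gives the formula for $D$ and shows that $Q(X)>0$.

Inequality (10) is trivial for $\nu=0$, so let $\nu>0$. Optimality gives $X^{*\mathrm T}\nabla f(X^*)=0$ and $\nabla f(X^*)X^{*\mathrm T}=0$. By (4) and the Eckart–Young theorem, $X^*$ is a nearest point of $\Omega$ to $X^*-\nabla f(X^*)/\nu$. Hence

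$$\langle\nabla f(X^*),X^*-Z\rangle\le\tfrac\nu2\|Z-X^*\|_{\mathrm F}^2,\qquad Z\in\Omega.\tag{11}$$

Taking $Z=\hat X$ and averaging proves (10). ■

**Theorem 1.** *Let Assumption 1 hold and let $\mu>0$. For $\operatorname{rank}X\le d$, we have $\Phi_\mu(X)=\min\{F_\mu(U,V):UV^{\mathrm T}=X\}$ and*

$$\Phi_\mu(X)-f^*\ge(\mu-\nu)Q(X)+\tfrac{\alpha-\nu}2\|X-X^*\|_{\mathrm F}^2.\tag{12}$$

*In particular, if $\nu<\alpha$ and $\mu\ge\nu$, then $X^*$ is the only solution of (1) and (6), and every solution of (7) has product $X^*$.*

*Proof.* The function $F_\mu$ is invariant under $(U,V)\mapsto(UO,VO)$ for orthogonal $O$. We may therefore assume that $S=(U^{\mathrm T}U+V^{\mathrm T}V)/2$ is diagonal. The $j$-th pair of columns then contributes a term of norm at most $S_{jj}$ to $UV^{\mathrm T}$. Since $q$ is nondecreasing, Lemma 1(iv) gives $F_\mu(U,V)\ge\Phi_\mu(UV^{\mathrm T})$. Equality holds for the columns $\sqrt{\sigma_j}u_j$ and $\sqrt{\sigma_j}v_j$ obtained from an SVD. Inequality (12) follows from (3a) at $X^*$ and (10). ■

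### 2.2. Equivalence at second-order points.

**Definition 1.** A pair $(U,V)$ is a *second-order point* of (7) if, for all directions $(\dot U,\dot V)$,

$$\limsup_{t\downarrow0}\ t^{-2}\big[F_\mu(U+t\dot U,V+t\dot V)-F_\mu(U,V)\big]\ge0.$$

Every local minimizer is a second-order point, and the gradient vanishes at every second-order point. Where $F_\mu$ is twice differentiable, this is the usual notion. From now on, $0<\mu\le\alpha$ and

$$\bar\mu=\mu+\frac rd(\beta-\mu),\qquad \hat\alpha=\alpha-\frac rd(\beta-\alpha).$$

Thus $\mu\le\bar\mu\le\beta$, and (8) reads $\nu<\hat\alpha$. For a matrix with SVD $X=\sum_{j=1}^d\sigma_ju_jv_j^{\mathrm T}$, the numbers $\tau$ and $w_j$ refer to its singular values. Lemma 1(i) gives

$$\mu w_d+\beta\sigma_d=\mu\tau+(\beta-\mu)\sigma_d\le\bar\mu\tau.\tag{13}$$

This is the step that benefits from additional columns.

**Lemma 3.** *Let $J\subset\{1,\dots,d\}$ and $X_J=\sum_{j\in J}\sigma_ju_jv_j^{\mathrm T}$. Suppose that*

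$$G_0=\mu\sum_{j\in J}w_ju_jv_j^{\mathrm T}+N,\qquad \|N\|\le\bar\mu\tau,\tag{14}$$

*where $Nv_j=0$ and $N^{\mathrm T}u_j=0$ for $j\in J$. Then, for every $Z\in\Omega$,*

$$\langle G_0,Z\rangle\le\bar\mu\big[D(X,Z)+\langle X-X_J,Z\rangle\big].$$

*Proof.* The nonzero singular values of $G_0+\bar\mu X_J$ are among those of $N$ and the numbers $\mu w_j+\bar\mu\sigma_j\le\bar\mu\max\{\sigma_j,\tau\}$, $j\in J$. Its $i$-th singular value is thus at most $\bar\mu\max\{\sigma_i,\tau\}$. By von Neumann's inequality and Lemma 1(ii),

$$\langle G_0+\bar\mu X_J,Z\rangle\le\bar\mu\sum_{i\le r}\max\{\sigma_i,\tau\}\,\sigma_i(Z)\le\bar\mu\Big[Q(X)+\tfrac12\|X\|_{\mathrm F}^2+\tfrac12\|Z\|_{\mathrm F}^2\Big].$$

Rearranging proves the claim. ■

**Lemma 4.** *Let (3b) hold, let $(U,V)$ be a second-order point, and put $X=UV^{\mathrm T}$ and $G=-\nabla f(X)$. Then*

$$\langle G,Z-X\rangle\le\bar\mu D(X,Z)-2\mu Q(X),\qquad Z\in\Omega.\tag{15}$$

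*Proof.* Write $B=U^{\mathrm T}U-V^{\mathrm T}V$, $S=(U^{\mathrm T}U+V^{\mathrm T}V)/2$ and $T=\nabla q(S)\succeq0$. The first-order conditions are

$$GV=\mu UT+\tfrac\mu2UB,\qquad G^{\mathrm T}U=\mu VT-\tfrac\mu2VB.\tag{16}$$

Take inner products with $UB$ and $VB$, respectively, and subtract. The left-hand sides cancel, leaving

$$\operatorname{tr}(TB^2)+\tfrac12\|UB\|_{\mathrm F}^2+\tfrac12\|VB\|_{\mathrm F}^2=0.$$

Hence $UB=0$ and $VB=0$, so $B^2=0$ and $B=0$.

After a common rotation, the columns of $U$ and $V$ are therefore $\sqrt{\sigma_j}u_j$ and $\sqrt{\sigma_j}v_j$ for an SVD of $X$. By (16), $G$ has the form (14) with $J=\{j:\sigma_j>0\}$, except that $\|N\|$ remains to be bounded.

Suppose that $N\ne0$, and let $(u,v)$ be a leading singular pair of $N$. Add $tu$ and $tv$ to the last columns of $U$ and $V$. Then $B$ stays zero, and $S$ changes only by $t^2$ in its last diagonal entry. The product changes by a matrix $H$ of rank at most two with

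$$\langle G,H\rangle=t^2\|N\|,\qquad\|H\|_{\mathrm F}^2=2t^2\sigma_d+t^4.$$

By (3b) and Lemma 1(iii), the change in $F_\mu$ is at most

$$t^2\big(-\|N\|+\beta\sigma_d+\mu w_d\big)+o(t^2).$$

Definition 1 and (13) give $\|N\|\le\bar\mu\tau$. Now apply Lemma 3 with $X_J=X$, and note that $\langle G,X\rangle=\mu\sum_jw_j\sigma_j=2\mu Q(X)$. ■

**Theorem 2.** *Let Assumption 1 hold and let $0<\mu\le\alpha$. Let $(U,V)$ be any second-order point of (7), and put $X=UV^{\mathrm T}$.*

*(i) Suppose that (8) holds, so that $\mu_0=(r\beta+d\nu)/(r+d)<\alpha$. If $\mu\ge\mu_0$, or if $\operatorname{rank}X\le r$, then $X=X^*$.*

*(ii) If $d\ge(2\kappa-1)r$ and $\mu=\alpha/2$, then $f(X)\le f^*$.*

*(iii) If $d>(\kappa-1)r$ and $\mu=\alpha$, then for every $Z\in\Omega$,*

$$\|X-Z\|_{\mathrm F}\le\frac{2\sqrt{2r}}{\hat\alpha}\,\|\nabla f(Z)\|.$$

*Proof.* Let $Z\in\Omega$. Add (3a) from $X$ to $Z$ and from $Z$ to $X$, and use (15). This gives

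$$\alpha\|X-Z\|_{\mathrm F}^2+2\mu Q(X)\le\bar\mu D(X,Z)+\langle\nabla f(Z),Z-X\rangle.\tag{17}$$

For (i), take $Z=X^*$ and apply (10) to obtain

$$\tfrac12(2\alpha-\bar\mu-\nu)\|X-X^*\|_{\mathrm F}^2+(2\mu-\bar\mu-\nu)Q(X)\le0.$$

Since $\bar\mu$ is nondecreasing in $\mu$, we have $2\alpha-\bar\mu-\nu\ge\hat\alpha-\nu>0$. The second term equals $(1+r/d)(\mu-\mu_0)Q(X)$, which is nonnegative under either hypothesis. Hence $X=X^*$.

For (ii), inequalities (3a) and (15) with $\mu=\alpha/2$ give

$$f(X)-f^*\le\langle G,X^*-X\rangle-\tfrac\alpha2\|X-X^*\|_{\mathrm F}^2\le(\bar\mu-\alpha)D(X,X^*).$$

Here $\bar\mu\le\alpha$ is equivalent to $d\ge(2\kappa-1)r$.

For (iii), we have $\hat\alpha=2\alpha-\bar\mu>0$. The matrix $Z-\hat X$ has rank at most $2r$, so (17) and Lemma 2 give

$$\hat\alpha D(X,Z)\le\mathbb E\langle\nabla f(Z),Z-\hat X\rangle\le\|\nabla f(Z)\|\sqrt{2r}\sqrt{2D(X,Z)}.$$

The claim follows from $\|X-Z\|_{\mathrm F}^2\le2D(X,Z)$. ■

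**Remark 1.** For $d=r$, condition (8) is the condition $\nu<2\alpha-\beta$ of Ha *et al.* (2020). For $d=\min\{m,n\}$, assumption (3b) is unnecessary. In that case the proof of Lemma 4 has either $N=0$ or $\sigma_d=0$, and differentiability alone gives (15) with $\bar\mu=\mu$. Every second-order point then yields $X^*$ whenever $\nu<\alpha$ and $\nu\le\mu\le\alpha$, even if $\nabla f$ is not locally Lipschitz.

**Remark 2.** Theorem 2(i) justifies a simple rule for $\mu$. Start below $\alpha$, compute a second-order point, and increase $\mu$ as long as its product has rank greater than $r$. Under (8), the rule stops at $X^*$ for every fixed growth factor in $(1,\alpha/\mu_0]$.

**Remark 3.** The penalties (2) behave differently. For $g(x)=x^p$ with $p<1$, every local minimizer of (1) remains a local minimizer of the penalized problem. Indeed, near such a point, truncating the SVD changes $f$ by $O(\sum_{i>r}\sigma_i)$, which the penalty dominates. For $g(x)=x$ and $d>r$, exactness requires $\mu\ge\|\nabla f(X^*)\|$, so $\mu$ must depend on the scale of the unknown solution.

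## 3. Optimization algorithm

We now turn Theorem 2 into a method with a complexity bound. Write the current iterate as $X=\sum_{j=1}^dX_j$, where $X_j=\sigma_ju_jv_j^{\mathrm T}$ are the terms of a thin SVD, and put $G=-\nabla f(X)$. The gain from replacing $X_j$ by a matrix $Y$ of rank at most one is estimated by

$$m_j(Y)=\langle G,Y-X_j\rangle-\tfrac\beta2\|Y-X_j\|_{\mathrm F}^2-\mu w_j(\|Y\|_{\mathrm F}-\sigma_j).$$

If $(u,v)$ is a leading singular pair of $G+\beta X_j$, then $m_j$ is maximized by

$$Y_j=\beta^{-1}\big(\|G+\beta X_j\|-\mu w_j\big)_+uv^{\mathrm T},\tag{18}$$

and its maximum is

$$m_j(Y_j)=\tfrac1{2\beta}\big(\|G+\beta X_j\|-\mu w_j\big)_+^2-\sigma_j(u_j^{\mathrm T}Gv_j-\mu w_j)-\tfrac\beta2\sigma_j^2.\tag{19}$$

**Algorithm 1.** Column replacement.

*Require:* $\mu$, $\beta$ and any $X^0$ of rank at most $d$. For $k=0,1,\dots$:

1. Compute a thin SVD of $X=X^k$ from its factors, the weights $w_j$, and $G=-\nabla f(X)$.
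2. Compute $Y_1,\dots,Y_d$ by (18), and choose $j$ with the largest gain $\Delta=m_j(Y_j)$.
3. Set $X^{k+1}=X-X_j+Y_j$.

An iteration needs one gradient, $d$ leading singular pairs, and $O((m+n)d^2)$ operations to orthogonalize the factors. We assume that these steps are carried out exactly. Replacement steps without a penalty appear in the work of Shalev-Shwartz *et al.* (2011) and Axiotis and Sviridenko (2021).

Since $m_j(X_j)=0$, we have $\Delta\ge0$. By (3b) and Lemma 1(iii)–(iv),

$$\Phi_\mu(X^{k+1})\le\Phi_\mu(X^k)-\Delta.\tag{20}$$

The next lemma extends (15) to arbitrary iterates.

**Lemma 5.** *Let $Z\in\Omega$, $D=D(X,Z)$ and $0<\varepsilon\le1/2$. Then*

$$\langle G,Z-X\rangle\le(\bar\mu+5\varepsilon\beta)D-2\mu Q(X)+34d^2\varepsilon^{-3}\Delta.$$

*Proof.* The case $D=0$ is trivial. Otherwise, put $s=\varepsilon\sqrt{D/d}$ and $J=\{j:\sigma_j>s\}$. Then $\|X-X_J\|_{\mathrm F}\le\varepsilon\sqrt D$, and so

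$$\|Z-X_J\|_{\mathrm F}\le2\sqrt D,\qquad\langle X-X_J,Z\rangle=\langle X-X_J,Z-X_J\rangle\le2\varepsilon D.\tag{21}$$

*Large columns.* For $j\in J$, put $y=Gv_j-\mu w_ju_j$ and test $Y=(\sigma_ju_j+ty)v_j^{\mathrm T}$. Since $\|Y\|_{\mathrm F}\le\sigma_j+tu_j^{\mathrm T}y+t^2\|y\|_2^2/(2\sigma_j)$,

$$\Delta\ge t\|y\|_2^2-\tfrac{t^2}2(\beta+\mu w_j/\sigma_j)\|y\|_2^2.$$

Here $w_j/\sigma_j\le2Q(X)/s^2\le2d/\varepsilon^2$. Optimizing over $t$ gives $\|y\|_2^2\le6d\beta\Delta/\varepsilon^2$. The same bound holds for $G^{\mathrm T}u_j-\mu w_jv_j$.

Let $\Pi_u$ and $\Pi_v$ project onto the orthogonal complements of $\{u_j\}_{j\in J}$ and $\{v_j\}_{j\in J}$. Summing over $J$, we obtain

$$G=\mu\sum_{j\in J}w_ju_jv_j^{\mathrm T}+\Pi_uG\Pi_v+E_1,\qquad\|E_1\|_{\mathrm F}\le\frac d\varepsilon\sqrt{12\beta\Delta}.$$

*The complementary block.* Testing $Y=(\sigma_d+t)u_dv_d^{\mathrm T}$ with $t\ge0$ gives $u_d^{\mathrm T}Gv_d-\mu w_d\le\sqrt{2\beta\Delta}$. By (19) and (13),

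$$\|G+\beta X_d\|\le\mu w_d+\beta\sigma_d+\sqrt{2\beta\Delta}\le\bar\mu\tau+\sqrt{2\beta\Delta}.$$

Moreover, $\|\Pi_uX_d\Pi_v\|\le s$. We can therefore split $\Pi_uG\Pi_v$ into two scalar multiples $N+E_2$ of itself with

$$\|N\|\le\bar\mu\tau,\qquad\|E_2\|\le\sqrt{2\beta\Delta}+\beta s.$$

Thus $G=G_0+E_1+E_2$ with $G_0$ as in (14). The matrix $\Pi_u(Z-X_J)\Pi_v$ has rank at most $r$, so (21) gives

$$\langle E_1+E_2,Z-X_J\rangle\le2\sqrt D\big(\|E_1\|_{\mathrm F}+\sqrt r\|E_2\|\big)\le\frac{10d}\varepsilon\sqrt{\beta\Delta D}+2\varepsilon\beta D.\tag{22}$$

By Lemma 3 and (21),

$$\langle G_0,Z-X_J\rangle\le\bar\mu D+2\varepsilon\beta D-\mu\sum_{j\in J}w_j\sigma_j.\tag{23}$$

*Small columns.* Summing $m_j(0)\le\Delta$ over $j\notin J$ gives

$$\langle G,X_J-X\rangle\le d\Delta+\tfrac14\varepsilon\beta D-\mu\sum_{j\notin J}w_j\sigma_j.\tag{24}$$

To finish, add (22)–(24) and use

$$\frac{10d}\varepsilon\sqrt{\beta\Delta D}\le\frac34\varepsilon\beta D+\frac{100d^2}{3\varepsilon^3}\Delta.\qquad■$$

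**Theorem 3.** *Let Assumption 1 hold. For Algorithm 1, put $e_k=\Phi_\mu(X^k)-f^*$. With $\gamma$ as specified below, put $\omega=10^{-5}(\gamma/\beta)^4d^{-2}$.*

*(i) If (8) holds, $\mu=\alpha$ and $\gamma=\hat\alpha-\nu$, then*

$$\|X^k-X^*\|_{\mathrm F}^2\le\frac{2e_0}{\alpha-\nu}(1-\omega)^k.$$

*(ii) If $d>(2\kappa-1)r$, $\mu=\alpha/2$ and $\gamma=\alpha-\bar\mu$, then*

$$\min_{i\le k}f(X^i)\le f^*+(1-\omega)^k\max\{e_0,0\}.$$

*Proof.* In both cases $0<\gamma\le\alpha$. Apply Lemma 5 at $X=X^k$ with $Z=X^*$ and $\varepsilon=\gamma/(10\beta)$, and write $K=34d^2\varepsilon^{-3}$.

In case (i), inequalities (12) and (3a) give

$$(\alpha-\nu)D\le e_k\le(\bar\mu-\alpha+\gamma/2)D+K\Delta=(\alpha-\nu-\gamma/2)D+K\Delta.$$

Hence $D\le2K\Delta/\gamma$ and $e_k\le2\beta K\Delta/\gamma\le\Delta/\omega$. By (20), $e_{k+1}\le(1-\omega)e_k$, and (12) completes this case.

In case (ii), inequality (3a) gives $f(X^k)-f^*+\gamma D/2\le K\Delta$. As long as $f(X^k)\ge f^*$, it follows that

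$$e_k\le f(X^k)-f^*+\tfrac\alpha2D\le\frac\alpha\gamma K\Delta\le\frac\Delta\omega.$$

By (20), $e_k$ contracts by the factor $1-\omega$ until an iterate has value below $f^*$. Since $f(X^k)-f^*\le e_k$, the claim follows. ■

## 4. Applications

### 4.1. Weighted low-rank approximation.

Let $f(X)=\frac12\sum_{i,j}W_{ij}(X_{ij}-C_{ij})^2$ with positive weights. The smooth part of the correlation matrix model of Zhang *et al.* (2025), including its diagonal penalty, has this form when its weights are positive. Assumption 1 holds for every $d$ with $\alpha=\min W_{ij}$ and $\beta=\max W_{ij}$.

For $\mu=\alpha$, every second-order point of (7) yields $X^*$, and Algorithm 1 converges to $X^*$, provided that

$$\|W\circ(X^*-C)\|<\Big(\alpha-\frac rd(\beta-\alpha)\Big)\sigma_r(X^*).$$

Here $f$ is strongly convex, so the convex relaxation also finds $X^*$. The gain is that a number of columns independent of $m$ and $n$ suffices.

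### 4.2. Recovery from linear measurements.

Let $f(X)=\frac12\|\mathcal A(X)-y\|_2^2$, where $y=\mathcal A(Z)+\xi$ and $Z\in\Omega$. Suppose that $\mathcal A$ has restricted isometry constant $\delta$ of order $d+r$. Then Assumption 1 holds with $\alpha=1-\delta$ and $\beta=1+\delta$, although $f$ is not strongly convex if there are fewer than $mn$ measurements.

Let $\mu=\alpha$ and $d>2\delta r/(1-\delta)$. By Theorem 2(iii), every second-order point satisfies

$$\|UV^{\mathrm T}-Z\|_{\mathrm F}\le\frac{2\sqrt{2r}\,\|\mathcal A^*(\xi)\|}{1-\delta-2\delta r/d}.$$

The numerator grows with $r$ rather than $d$, and $\mu$ does not depend on the noise level. If the denominator exceeds $\nu$, then $UV^{\mathrm T}$ is exactly the rank constrained least squares estimator.

For comparison, the nuclear norm factorization needs $d>\delta^2r/(1-\delta)^2$ for a solution of rank $r$ (Ouyang *et al.*, 2025). Our requirement is weaker when $\delta>2/3$ and stronger when $\delta<2/3$.

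## 5. Optimality of the thresholds

We now compare the method with arbitrary algorithms. An *algorithm with budget $L$* chooses at most $L$ matrices of any rank, adaptively and possibly at random. It receives the value and all derivatives of $f$ at each of them, and then returns a matrix $\tilde X$. Its memory and computing time are unrestricted.

The construction hides the solution in a symmetric function, as in the lower bounds of Nemirovsky and Yudin (1983) and Vondrák (2013).

**Theorem 4.** *Fix $0<\alpha<\beta$ and $\rho\ge1$. In each case below there are positive constants $c$, $C$ and $r_0$, depending only on the fixed parameters, with the following property. For $r\ge r_0$, $r\le d\le\rho r$ and $m=n\ge Cr$, there is a random $C^\infty$ function $f$ that satisfies Assumption 1 and has a unique minimizer $X^*$ on $\Omega$. Every algorithm with budget $e^{cnr}$ fails as described with probability at least $1-2e^{-cnr}$.*

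*(i) Fix $0\le\nu<\alpha$ with $1+\rho<\kappa_\nu$. Then $X^*$ has ratio $\nu$ in (4), and $\|\tilde X-X^*\|_{\mathrm F}\ge\frac12\|X^*\|_{\mathrm F}$.*

*(ii) Let $\rho<2\kappa-1$. Then either $\operatorname{rank}\tilde X>d$, or $f(\tilde X)-f^*\ge c\,(f(0)-f^*)>0$.*

*(iii) If $1+\rho<\kappa_\nu/7$, then (i) holds with $r_0=1$ and with (3b) valid for $\operatorname{rank}H\le d+r$.*

*The function can be taken convex in (ii), and also in (i) and (iii) when $\nu>0$.*

*Proof. The construction.* Put $\theta=1/(1+\rho)\le1/2$. The numbers $a,\eta>0$, and $\nu$ in case (ii), are chosen below. After that, $\varepsilon>0$ is taken sufficiently small.

Choose $\psi\in C^\infty(\mathbb R)$ with $\psi=0$ on $(-\infty,\varepsilon]$, $0\le\psi''\le1$, and $\psi''=1$ on $[2\varepsilon,\infty)$. Set

$$b=\nu+a,\qquad a'=\frac{a}{(1-\varepsilon)\psi'(1-\varepsilon)},\qquad M=a'\theta^2(1+1/\eta).$$

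Note that $a'\to a$ as $\varepsilon\to0$. For a uniformly random orthogonal projector $P$ of rank $r$, define

$$f_0(X)=\frac b2\|X\|_{\mathrm F}^2+\frac M{2r}(\operatorname{tr}X-r)^2-\nu\operatorname{tr}X,$$

$$\phi(X)=\frac{\langle P,X\rangle}r-\frac{\varepsilon\|X\|_{\mathrm F}}{\sqrt r},\qquad f(X)=f_0(X)-a'r\,\psi(\phi(X)).$$

The last term vanishes near the origin, so $f$ is smooth. Since $\phi(P)=1-\varepsilon$ and $\nabla\phi(P)=(1-\varepsilon)P/r$, we have

$$\nabla f(P)=-\nu(I-P).$$

Thus $P$ has ratio $\nu$ and satisfies (11). Once (3a) is verified, $\nu<\alpha$ shows that $X^*=P$ is the unique solution of (1).

*The curvature.* We have

$$\nabla^2f(X)[H,H]=b\|H\|_{\mathrm F}^2+\frac Mr(\operatorname{tr}H)^2-a'r\psi''\langle\nabla\phi,H\rangle^2-a'r\psi'\,\nabla^2\phi[H,H].$$

The last summand, with its sign, lies in $[0,a'\varepsilon\|H\|_{\mathrm F}^2]$. This is because $0\le\psi'(\phi(X))\le\|X\|_{\mathrm F}/\sqrt r$, while the Hessian of the norm lies between $0$ and $1/\|X\|_{\mathrm F}$. Since $(\operatorname{tr}H)^2\le\operatorname{rank}(H)\|H\|_{\mathrm F}^2$, we obtain

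$$\nabla^2f(X)[H,H]\le\Big[b+a'\varepsilon+\frac Mr\operatorname{rank}H\Big]\|H\|_{\mathrm F}^2.\tag{25}$$

Now let $\operatorname{rank}H\le d+r$. The squares of the $d+r$ largest singular values of $P-\theta I$ sum to at most

$$r(1-\theta)^2+\rho r\theta^2=r(1-\theta).$$

Writing $P=(P-\theta I)+\theta I$ and using von Neumann's inequality, we get

$$\sqrt r\,|\langle\nabla\phi,H\rangle|\le(\sqrt{1-\theta}+\varepsilon)\|H\|_{\mathrm F}+\frac{\theta|\operatorname{tr}H|}{\sqrt r}.$$

Apply $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$. The choice of $M$ cancels the trace term, and so

$$\nabla^2f(X)[H,H]\ge\big[b-a'(1+\eta)(\sqrt{1-\theta}+\varepsilon)^2\big]\|H\|_{\mathrm F}^2.\tag{26}$$

As $\varepsilon\to0$, the bracket in (26) has a limit of at least $\nu+a(\theta-\eta)$. In directions of arbitrary rank, the curvature is at least $b-a'(1+\varepsilon)^2$, which tends to $\nu$. This proves the assertion on convexity.

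*The parameters.* In case (i), we have $\theta(\beta-\nu)>\alpha-\nu$. Choose $a<\beta-\nu$ and $\eta$ with $a(\theta-\eta)>\alpha-\nu$. For small $\varepsilon$, (26) gives (3a). Inequality (25) then gives (3b) for all large $r$.

In case (iii), take $\eta=\theta/2$ and

$$2(\alpha-\nu)/\theta<a<2(\beta-\nu)/7.$$

Again (26) gives (3a). For $\operatorname{rank}H\le r/\theta$, the bracket in (25) is at most $b+a'\varepsilon+M/\theta$. This tends to $\nu+(3+\theta)a<\beta$, independently of $r$.

In case (ii), the inequality $\rho<2\kappa-1$ allows us to choose $\nu\in(0,\alpha)$ with

$$\alpha-(\beta-\alpha)/\rho<\nu<\beta/\rho.$$

The left inequality is the hypothesis of (i). Choose the parameters as in that case, with $a$ so close to $\beta-\nu$ that $\zeta=b/\rho-\nu>0$, and with $\eta$ so small that $M\ge2\zeta$.

*The queries.* Fix $X\ne0$, and write $P=OP_0O^{\mathrm T}$ with $O$ uniform in $SO(n)$. The function $O\mapsto\langle P,X\rangle$ is $2\|X\|_{\mathrm F}$-Lipschitz, and its mean is $r\operatorname{tr}X/n\le r\|X\|_{\mathrm F}/\sqrt n$. For $n\ge4r/\varepsilon^2$, the concentration inequality in the Appendix gives

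$$\Pr\{\phi(X)>0\}\le\exp\big(-(n-2)r\varepsilon^2/384\big)\le e^{-2cnr},$$

where $c\le\varepsilon^2/1536$. Also $\phi(0)=0$.

Run the algorithm on $f_0$. Its queries and its output are independent of $P$. With probability at least $1-2e^{-cnr}$, they all satisfy $\phi\le0$. Near such points $f=f_0$, so the run on $f$ with the same random choices is identical, and $\phi(\tilde X)\le0$. This implies

$$\|\tilde X-P\|_{\mathrm F}^2\ge(1-\varepsilon^2)r,$$

which proves (i) and (iii).

For (ii), suppose in addition that $\operatorname{rank}\tilde X\le d$, and write $\operatorname{tr}\tilde X=r(1+z)$. Since $f(\tilde X)=f_0(\tilde X)$,

$$\frac{f(\tilde X)}r\ge\frac b{2\rho}(1+z)^2+\frac M2z^2-\nu(1+z)\ge-\frac\nu2+\frac\zeta2-\frac{\zeta^2}{2M}\ge-\frac\nu2+\frac\zeta4.$$

On the other hand, $f(0)/r=M/2$, and $f^*/r=b/2-\nu-a'\psi(1-\varepsilon)$ tends to $-\nu/2$ as $\varepsilon\to0$. These quantities do not depend on $r$ or $n$. Decreasing $c$ if necessary proves (ii). ■

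## 6. Conclusion

Under Assumption 1, the penalized factorization (7) has no spurious second-order points once $\nu<\alpha$, $d+r>\kappa_\nu r$ and $\mu=\alpha$. With $\mu=\alpha/2$ and at least $(2\kappa-1)r$ columns, it matches the optimal value on every instance. For large $r$, no method with subexponentially many queries improves either threshold. This determines what the additional penalized columns can achieve in this class of problems.

Three questions remain open. The first is the exact threshold for small $r$, or when smoothness is assumed up to rank $d+r$; Theorem 4(iii) locates the first threshold only within a constant factor in these cases. The second is whether the same thresholds govern the running time for explicitly given quadratic objectives, which the oracle model does not address. The third is the treatment of further constraints, such as $X^{\mathrm T}X\preceq I$ or a prescribed diagonal.

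## Appendix

### Classical results used in the proofs

**Von Neumann's inequality** (Bhatia, 1997). For matrices of the same size, $|\langle A,B\rangle|\le\sum_i\sigma_i(A)\sigma_i(B)$.

**The Eckart–Young theorem** (Bhatia, 1997). Keeping the $r$ largest terms of an SVD of $A$ gives a nearest point of $\Omega$ to $A$ in the Frobenius norm.

**Rotfel'd's inequality** (Bhatia, 1997, Thm. IV.2.14). If $g:\mathbb R_+\to\mathbb R_+$ is concave and $g(0)=0$, then

$$\sum_ig(\sigma_i(A+B))\le\sum_ig(\sigma_i(A))+\sum_ig(\sigma_i(B)).$$

**Concentration on $SO(n)$** (Meckes, 2019, Thm. 5.17). Let $O$ be uniform in $SO(n)$, and let $\varphi$ be $\Lambda$-Lipschitz in the Frobenius norm. Then, for $t>0$,

$$\Pr\{\varphi(O)\ge\mathbb E\varphi(O)+t\}\le\exp\big(-(n-2)t^2/(24\Lambda^2)\big).$$
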